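\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ub}[1]{\overline{#1}}
\newcommand{\geo}[1]{\mathtt{#1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\mult}{mult}

\title{Exponentially tight bounds on the maximal perimeter and the maximal width of convex small polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A polygon is small when its diameter is one. The perimeter and the width of a convex small $n$-gon are at most $2n\sin\frac{\pi}{2n}$ and $\cos\frac{\pi}{2n}$, and these bounds are attained unless $n$ is a power of $2$. For $n=2^s$ with $s\ge 6$, we prove that a single convex small $n$-gon comes within $18\pi^3\rho^n/n^2$ of the first bound and within $2\pi^2\rho^{n/2}/n^{3/2}$ of the second, where $\rho=0.8414\ldots$. Both gaps therefore decay at least exponentially in $n$. We also obtain exponential bounds for unit-perimeter polygons and for equilateral small polygons.
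\end{abstract}

\section{Introduction}
A polygon is called {\em small} when its {\em diameter}, the greatest distance between two of its vertices, is one. Its {\em width} is the least distance between two parallel lines that enclose it. The maximal perimeter problem and the maximal width problem ask how large the perimeter $L(\geo{P}_n)$ and the width $W(\geo{P}_n)$ of a convex small $n$-gon $\geo{P}_n$ can be. From the work of Reinhardt~\cite{reinhardt}, Datta~\cite{datta}, and Bezdek and Fodor~\cite{bezdek}, it is known that
\begin{itemize}
\item $L(\geo{P}_n)\le \ub{L}_n:=2n\sin\frac{\pi}{2n}$ and $W(\geo{P}_n)\le\ub{W}_n:=\cos\frac{\pi}{2n}$ for every $n\ge3$;
\item both bounds are attained if $n$ has an odd prime factor;
\item neither bound is attained if $n$ is a power of $2$.
\end{itemize}

For $n=2^s$, the question is then how closely the two bounds can be approached. Bingane~\cite{bingane1} found polygons whose gaps in perimeter and in width are asymptotic to $\pi^7/(32n^6)$ and $\pi^4/(8n^4)$, and later reduced these gaps to $O(1/n^8)$ and $O(1/n^5)$~\cite{bingane2}. Xue, Lian, Wang, and Zhang~\cite{xue} obtained bounds of the form $\exp(-c\log^2 n)$. The computations of Mulansky and Potschka~\cite{mulansky} for $n\le128$ point to a much faster decay. We prove that the decay is at least exponential in $n$, with an explicit rate. Throughout the paper,
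\[
\rho:=\min_{t>0}\frac{e^{t}-e^{-2t}}{3t}=0.8414\ldots.
\]
The choice $t=\ln 2$ gives $\rho\le 7/(12\ln2)<0.8416$, which is the only numerical estimate of $\rho$ used in the proofs.

\begin{theorem}\label{thm:main}
Let $n=2^s$ with $s\ge6$. There exist a convex small $n$-gon $\geo{S}_n$ and numbers $0\le\beta_1\le\beta_2\le 6\pi\rho^{n/2}/\sqrt n$ such that
\[
\begin{aligned}
L(\geo{S}_n)&=2\sin\frac{\pi}{2n}\left(n-4+2\cos\frac{\beta_1}{2}+2\cos\frac{\beta_2}{2}\right),\\
W(\geo{S}_n)&=\cos\left(\frac{\pi}{2n}+\frac{\beta_2}{2}\right),
\end{aligned}
\]
and
\[
\ub{L}_n-L(\geo{S}_n)\le\frac{18\pi^3}{n^2}\,\rho^{n},\qquad
\ub{W}_n-W(\geo{S}_n)\le\frac{2\pi^2}{n^{3/2}}\,\rho^{n/2}.
\]
\end{theorem}

The polygon is built from signs $\varepsilon_j=\pm1$ for which $\sum_{j=0}^{n-1}\varepsilon_je^{ij\pi/n}$ is exponentially small. The pigeonhole principle gives such a sum with coefficients in $\{-1,0,1\}$, but a polygon needs all $n$ coefficients to be nonzero. We find the signs as a point of a shifted lattice inside a thin convex body, using $L^2$ estimates for holomorphic functions. The argument relies on the irreducibility of $T^n+1$, the same fact that prevents the upper bounds from being attained.

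Section~\ref{sec:known} reviews the known results on both problems, and Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}. Unit-perimeter polygons are treated in Section~\ref{sec:unit} and equilateral polygons in Section~\ref{sec:equi}. Section~\ref{sec:conclusion} indicates what remains open.

\section{Perimeters and widths of convex small polygons}\label{sec:known}
\subsection{Maximal perimeter and maximal width}
Write $L_n^*$ and $W_n^*$ for the optimal values of the two problems. Few of them have been determined when $n$ is a power of $2$. Tamvakis~\cite{tamvakis} obtained $L_4^*=2+\sqrt6-\sqrt2$, and Audet, Hansen, and Messine~\cite{audet2007} obtained $L_8^*\approx3.121147$. Guo and Luo~\cite{guo} recently gave computer-assisted determinations of $L_{16}^*$, $L_{32}^*$, and $L_{64}^*$. For the width, $W_4^*=\frac12\sqrt3$~\cite{bezdek} and $W_8^*=\frac14\sqrt{10+2\sqrt7}$~\cite{audet2013}.

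\subsection{Lower bounds on the maximal perimeter and the maximal width}
For general $n=2^s$, the polygons of Tamvakis~\cite{tamvakis} and of Mossinghoff~\cite{mossinghoff2006} show that $\ub{L}_n-L_n^*$ is $O(1/n^4)$ and $O(1/n^5)$, respectively. The polygons $\geo{B}_n$ of~\cite{bingane1} and $\geo{D}_n$ of~\cite{bingane2} satisfy
\[
\begin{aligned}
\ub{L}_n-L(\geo{B}_n)&\sim\frac{\pi^7}{32n^6},&\qquad \ub{W}_n-W(\geo{B}_n)&\sim\frac{\pi^4}{8n^4},\\
\ub{L}_n-L(\geo{D}_n)&\sim\frac{\pi^9}{8n^8},& \ub{W}_n-W(\geo{D}_n)&\sim\frac{\pi^5}{4n^5}.
\end{aligned}
\]
A recursive choice of signs in~\cite{xue} leads to $\ub{L}_n-L_n^*=O(\pi^{2s}/n^{s+5})$.

We shall describe polygons by sign codes. This description originates with Reinhardt~\cite{reinhardt}, and we use it in the form developed in~\cite{mulansky,guo}. Identify the plane with $\C$. If $g_0,\ldots,g_{n-1}$ are nonzero, pairwise nonparallel vectors with sum zero, then, sorted by argument, they are the side vectors of a convex $n$-gon. The width of a convex polygon with side vectors $g_j$, in the direction of a unit vector $\nu$, is
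\begin{equation}\label{eq:breadth}
\frac12\sum_j|\langle g_j,\nu\rangle|.
\end{equation}
The maximum of~\eqref{eq:breadth} over $\nu$ is the diameter, and the minimum is the width.

\begin{lemma}\label{lem:code}
Let $n\ge3$ and $\theta_0<\theta_1<\cdots<\theta_n=\theta_0+\pi$. Put $v_j=e^{i\theta_j}$, $\alpha_j=\theta_{j+1}-\theta_j$, and $g_j=\varepsilon_j(v_{j+1}-v_j)$, where $\varepsilon_0,\ldots,\varepsilon_{n-1}\in\{-1,1\}$. Then~\eqref{eq:breadth} has maximum $1$ and minimum $\min_j\cos\frac{\alpha_j}{2}$. If moreover $\sum_jg_j=0$, there is a convex small $n$-gon with perimeter $\sum_j2\sin\frac{\alpha_j}{2}$ and width $\min_j\cos\frac{\alpha_j}{2}$.
\end{lemma}
\begin{proof}
The convex $2n$-gon with vertices $\pm v_j$ has side vectors $\pm g_j$. Hence the $g_j$ are pairwise nonparallel, and $\sum_j|\langle g_j,\nu\rangle|=2\max_j|\langle v_j,\nu\rangle|$, since both sides are the width of this $2n$-gon in the direction $\nu$. Thus~\eqref{eq:breadth} is the cosine of the angle between $\nu$ and the nearest point $\pm v_j$. Since $|g_j|=2\sin\frac{\alpha_j}{2}$, all the assertions follow.
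\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
We first prove a result on lattice points. We then use it to choose the signs, and finally adjust two of the angles $\theta_j$ to close the polygon.

\subsection{Lattice points in invariant convex bodies}
\begin{proposition}\label{prop:lattice}
Let $n\ge2$, and let $\gamma\in\mathrm{GL}_n(\Z)$ have a characteristic polynomial that is irreducible over $\Q$. Let $K\subseteq[-\frac32,\frac32]^n$ be a convex body with $0$ in its interior, such that
\[
\gamma K=K\qquad\text{and}\qquad \vol K>(3\rho)^n.
\]
Then, for every $b\in\R^n$, there is $m\in\Z^n$ such that $m-b$ is an interior point of $K$.
\end{proposition}

Covering criteria in terms of volumes go back to Kannan and Lov\'asz~\cite{kannan}; see~\cite{regev,reis,flatness} for recent results. We do not use those results. Our application cannot afford to dilate $K$ by an unspecified constant, and the value $3\rho$ comes from using both the symmetry of $K$ and its inclusion in a cube.

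The proof borrows several ideas from complex geometry. The threshold $\delta$ below is a version of the invariant of Fujita and Odaka~\cite{fujita}, and the use of a minimal center follows Zhuang~\cite[Section~3]{zhuang}. Producing a holomorphic function from an isolated singularity is a standard step in work on Fujita's freeness conjecture~\cite{demailly,kawamata}. Singularities at a point of a complex torus have been related to lattice geometry before, for instance in~\cite{berman,ambro}. The constant $\rho$ also arises, from a similar count of monomials, in the work~\cite{blasiak} on cap sets.

Let $X=(\C^*)^n$, a group with identity $\one=(1,\ldots,1)$. A {\em divisor over $X$} is a prime divisor $E$ on a smooth variety $Y$ equipped with a proper birational morphism $\mu\colon Y\to X$. Its {\em center} $\mu(E)$ is an irreducible closed subvariety of $X$, different from $X$. For a Laurent polynomial $F$, let $\ord_EF$ be the order of vanishing of $F\circ\mu$ along $E$. Let $A(E)$ be one plus the order of vanishing of the Jacobian determinant of $\mu$ along $E$. For example, the exceptional divisor of the blow-up of $\one$ has $A(E)=n$, and $\ord_EF$ is then the multiplicity $\mult_{\one}F$. For $F\ne0$ and $p\in X$, put
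\[
c_p(F):=\sup\{c\ge0: |F|^{-2c}\text{ is integrable near }p\}.
\]
We use the following published results.
\begin{enumerate}
\item[(a)] If $F(p)=0$, then $c_p(F)$ is the minimum of $A(E)/\ord_EF$ over the divisors $E$ whose center contains $p$~\cite[Proposition~1.7]{dk}. If $F(p)\neq0$, then $c_p(F)=\infty$.
\item[(b)] The map $F\mapsto c_p(F)$ is lower semicontinuous for locally uniform convergence~\cite[Theorem~0.2]{dk}.
\item[(c)] Let $c>0$ be rational, and suppose that $A(E)\ge c\ord_EF$ for all divisors $E$ over $X$. If equality holds for two divisors with centers $Z$ and $Z'$, then each irreducible component of $Z\cap Z'$ is the center of a divisor for which equality holds~\cite[Proposition~1.5]{kawamata}.
\item[(d)] Given two chains of subspaces of a finite-dimensional vector space, there is a basis such that every subspace in either chain is spanned by a subset of that basis; see~\cite[Lemma~3.1]{abban}.
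\item[(e)] (H\"ormander's estimate, in the form of~\cite[Corollary~5.3]{demailly}.) Let $\omega$ be a K\"ahler form on an $n$-dimensional Stein manifold, and let $\varphi$ be plurisubharmonic with $i\partial\bar\partial\varphi\ge\eta\omega$ for some $\eta>0$. If $\Psi$ is a $\bar\partial$-closed $(n,1)$-form with $\int|\Psi|_\omega^2e^{-2\varphi}\omega^n<\infty$, then $\Psi=\bar\partial U$ for an $(n,0)$-form $U$ with $\int|U|_\omega^2e^{-2\varphi}\omega^n<\infty$.
\end{enumerate}

Assume the hypotheses of Proposition~\ref{prop:lattice}. For an even positive integer $k$, let $V$ be the complex span of the monomials $z^m$ with $m\in kK\cap\Z^n$, and let $N=\dim V$. Then $N/k^n\to\vol K$ as $k\to\infty$. A {\em basis product} is a function $F=f_1\cdots f_N$, where $f_1,\ldots,f_N$ is a basis of $V$.

\begin{lemma}\label{lem:mult}
For every sufficiently large even $k$, some basis product $F$ satisfies $\mult_{\one}F>nkN$.
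\end{lemma}
\begin{proof}
Multiplication by $(z_1\cdots z_n)^{3k/2}$ preserves multiplicities at $\one$. As $K\subseteq[-\frac32,\frac32]^n$, it maps $V$ injectively into the space of polynomials of degree at most $3k$ in each variable. That space has the basis $(z-\one)^a$, $a\in\{0,\ldots,3k\}^n$, which we list by nondecreasing total degree $|a|$. Gaussian elimination gives a basis $f_1,\ldots,f_N$ of $V$ whose images have first nonzero terms with distinct exponents $a^{(1)},\ldots,a^{(N)}$. The product $F$ of this basis has $\mult_{\one}F=\sum_j|a^{(j)}|$.

Let $t>0$ attain the minimum that defines $\rho$. By Jensen's inequality, and because the $a^{(j)}$ are distinct,
\[
\exp\left(-\frac{t\mult_{\one}F}{kN}\right)\le\frac1N\sum_{j=1}^Ne^{-t|a^{(j)}|/k}\le\frac1N\left(\sum_{l=0}^{3k}e^{-tl/k}\right)^n.
\]
As $k\to\infty$, the right-hand side tends to
\[
\frac{1}{\vol K}\left(\frac{1-e^{-3t}}{t}\right)^n=\frac{(3\rho)^n}{\vol K}\,e^{-tn}<e^{-tn}.\qedhere
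\]
\end{proof}

Fix such a $k$, and define
\[
\delta:=\inf\{c_p(F): p\in X,\ F\text{ a basis product}\}.
\]
Applying (a) to the blow-up of $\one$, Lemma~\ref{lem:mult} gives
\begin{equation}\label{eq:delta}
\delta kN<1.
\end{equation}
Also by (a), every divisor $E$ over $X$ and every basis product $F$ satisfy
\begin{equation}\label{eq:lc}
A(E)\ge\delta\ord_EF.
\end{equation}

\begin{lemma}\label{lem:point}
The number $\delta$ is positive, and equality holds in~\eqref{eq:lc} for some basis product $F$ and some divisor $E$ with center $\{\one\}$.
\end{lemma}
\begin{proof}
Call a divisor $E$, and also its center, {\em extremal} if equality holds in~\eqref{eq:lc} for some basis product.

{\em Extremal divisors exist.} The translations of the group $X$ multiply each monomial by a nonzero constant, so they preserve $V$. We may therefore fix $p=\one$ in the definition of $\delta$. Choose a Hermitian inner product on $V$. Given a basis product $F$ vanishing at $\one$, take $E$ attaining the minimum in (a), sort the basis by nonincreasing $\ord_E$, and apply the Gram--Schmidt process. The $j$th new vector is a combination of the first $j$ old ones, so its order is at least that of the $j$th old one. The new product $F'$ thus has $c_{\one}(F')\le c_{\one}(F)$. Hence the infimum can be taken over the compact set of orthonormal bases, where it is attained by (b). By (a), $\delta$ is a positive rational number and an extremal divisor exists.

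{\em Components of the intersection of two extremal centers are extremal.} For a divisor $E$, let $V_r(E)=\{f\in V:\ord_Ef\ge r\}$. Any basis satisfies
\[
\ord_E(f_1\cdots f_N)=\sum_{r\ge1}\#\{j:f_j\in V_r(E)\}\le\sum_{r\ge1}\dim V_r(E),
\]
with equality if each $V_r(E)$ is spanned by a subset of the basis. Given two extremal divisors $E$ and $E'$, (d) therefore provides one basis product $F$ that maximizes both $\ord_E$ and $\ord_{E'}$. For this $F$, equality holds in~\eqref{eq:lc} for both divisors. The claim follows from (c).

{\em The point $\one$ is an extremal center.} An automorphism of $X$ that preserves $V$ permutes the basis products, and hence the extremal centers. Let $Z$ be an extremal center of least dimension. After a translation, $\one\in Z$. By the preceding paragraph, $Z$ is the only extremal center of this dimension that contains $\one$. In particular, $z^{-1}Z=Z$ for every $z\in Z$, so $Z$ is an algebraic subgroup of $X$.

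Let $g$ be the group automorphism of $X$ defined by $z^m\circ g=z^{\gamma m}$ for $m\in\Z^n$. It fixes $\one$, and it preserves $V$ because $\gamma K=K$. Hence $g(Z)=Z$, and the group
\[
M=\{m\in\Z^n: z^m=1\text{ for all }z\in Z\}
\]
is invariant under $\gamma$. A proper algebraic subgroup of $X$ lies in the kernel of a nontrivial character, so $M\ne\{0\}$. The characteristic polynomial of $\gamma$ being irreducible, $M$ spans $\Q^n$. Thus $M\supseteq d\Z^n$ for some integer $d\ge1$, and $Z$ is finite. Since $Z$ is irreducible, $Z=\{\one\}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lattice}]
Take $F$ and $E$ from Lemma~\ref{lem:point}. Write $z_j=e^{x_j+i\vartheta_j}$, and let $h(x)=\max_{y\in K}\langle y,x\rangle$. Below, $C$ denotes constants independent of $z$. For $0<\eta<1$, set
\[
\varphi(z)=(1-\eta)\delta\log|F(z)|+\eta A(E)\log\|z-\one\|+\eta\log(1+\|z\|^2)+\langle b,x\rangle.
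\]
Each term is plurisubharmonic, and $i\partial\bar\partial\varphi\ge\eta\omega$ for the K\"ahler form $\omega=i\partial\bar\partial\log(1+\|z\|^2)$ on the Stein manifold $X$.

Each factor of $F$ has modulus at most $Ce^{kh(x)}$, so $\delta\log|F|\le\delta kNh(x)+C$. Since $0$ is interior to $K$, we have $\|x\|\le Ch(x)$. Therefore $\log\|z-\one\|$ and $\log(1+\|z\|^2)$ are at most $C(1+h(x))$. By~\eqref{eq:delta}, we can fix $\eta$ so small that
\begin{equation}\label{eq:growth}
\varphi(z)\le h(x)+\langle b,x\rangle+C\qquad\text{for all }z\in X.
\end{equation}

The function $e^{-2\varphi}$ is locally integrable on $X\setminus\{\one\}$, because $(1-\eta)\delta<c_p(F)$ for all $p$. On the other hand, it is not integrable on any neighborhood of $\one$. To see this, take local coordinates $y$ at a general point of $E$ such that $E=\{y_1=0\}$. There, $\|\mu(y)-\one\|=O(|y_1|)$ and $|F(\mu(y))|^\delta=O(|y_1|^{A(E)})$, while the Jacobian determinant $J$ of $\mu$ has modulus comparable to $|y_1|^{A(E)-1}$. So $e^{-2\varphi\circ\mu}|J|^2$ is at least a positive multiple of $|y_1|^{-2}$, which is not integrable.

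Let $\chi$ be a smooth compactly supported function on $X$ that equals $1$ near $\one$, and let $\Omega=\frac{dz_1}{z_1}\wedge\cdots\wedge\frac{dz_n}{z_n}$. The form $\bar\partial(\chi\Omega)$ is smooth with compact support in $X\setminus\{\one\}$, so (e) applies to it. Note that $|\Omega|_\omega^2\,\omega^n$ is a constant multiple of $dx\,d\vartheta$. Writing $U=u\Omega$, we obtain a function $u$ with
\[
\bar\partial u=\bar\partial\chi,\qquad\int_X|u|^2e^{-2\varphi}\,dx\,d\vartheta<\infty.
\]
Then $f=\chi-u$ is holomorphic on $X$. In particular $u$ is continuous, and the nonintegrability of $e^{-2\varphi}$ forces $u(\one)=0$. Hence $f(\one)=1$.

Expand $f$ in a Laurent series $\sum_{m\in\Z^n}\lambda_mz^m$. Parseval's identity, inequality~\eqref{eq:growth}, and the compact support of $\chi$ give
\[
(2\pi)^n\sum_{m\in\Z^n}|\lambda_m|^2\int_{\R^n}e^{2\langle m-b,x\rangle-2h(x)}\,dx=\int_X|f|^2e^{-2h(x)-2\langle b,x\rangle}\,dx\,d\vartheta<\infty.
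\]
Choose $m$ with $\lambda_m\ne0$, so that the corresponding integral over $\R^n$ is finite. If $m-b$ were not interior to $K$, there would be $\xi\ne0$ with $\langle m-b,\xi\rangle\ge h(\xi)$. The Lipschitz function $\langle m-b,x\rangle-h(x)$ would then be nonnegative on the ray through $\xi$, and bounded below within distance one of that ray. This region has infinite volume, so the integral would diverge. Hence $m-b$ is interior to $K$.
\end{proof}

\subsection{Choice of the signs}
From now on, $\zeta=e^{i\pi/n}$.

\begin{proposition}\label{prop:signs}
Let $n=2^s$ with $s\ge3$. There are $\varepsilon_0,\ldots,\varepsilon_{n-1}\in\{-1,1\}$ such that
\[
\sigma:=\left|\sum_{j=0}^{n-1}\varepsilon_j\zeta^j\right|\le4\sqrt n\,\rho^{n/2}.
\]
\end{proposition}
\begin{proof}
For $x=(x_0,\ldots,x_{n-1})\in\R^n$, let $\ell(x)=\sum_jx_j\zeta^j$. Put $r=2\sqrt n\,\rho^{n/2}$ and
\[
K=\left\{x\in[-\tfrac32,\tfrac32]^n:|\ell(x)|\le r\right\}.
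\]
The map $\gamma(x)=(-x_{n-1},x_0,\ldots,x_{n-2})$ preserves the cube and satisfies $\ell(\gamma x)=\zeta\ell(x)$, so $\gamma K=K$. Its characteristic polynomial $T^n+1$ is the $2n$th cyclotomic polynomial, which is irreducible.

To estimate $\vol K$, let $x$ be uniformly distributed in the cube. The mean of $|\ell(x)|^2$ is $3n/4$. With $R=\sqrt{3n/2}$, Markov's inequality shows that $|\ell(x)|\le R$ with probability at least $1/2$. The density $D$ of $\ell(x)$ on $\C$ is even, and it is log-concave by the Brunn--Minkowski inequality. Hence $D(ay)\ge D(y)$ for $0\le a\le1$. We have $r\le R$ because $\rho^8<3/8$. Integrating with respect to area,
\[
\frac{\vol K}{3^n}=\int_{|y|\le r}D(y)\,dy=\frac{r^2}{R^2}\int_{|y|\le R}D\left(\frac rRy\right)dy\ge\frac{r^2}{2R^2}=\frac43\rho^n.
\]

Proposition~\ref{prop:lattice}, with $b=(\frac12,\ldots,\frac12)$, now gives an interior point $x$ of $K$ with all coordinates in $\frac12+\Z$. As $|x_j|<\frac32$, each $x_j$ equals $\pm\frac12$. Take $\varepsilon_j=2x_j$.
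\end{proof}

\subsection{Construction of the polygon}
\begin{lemma}\label{lem:two}
Let $w,w'$ be unit vectors forming an angle in $[\frac\pi4,\frac{3\pi}4]$, and let $\tau\in\C$ with $|\tau|\le\frac1{20}$. There are real numbers $\beta,\beta'$ with $|\beta|,|\beta'|\le3|\tau|$ and
\[
we^{i\beta}+w'e^{i\beta'}=w+w'-\tau.
\]
\end{lemma}
\begin{proof}
Write the two vectors as $e^{i(\psi\pm\phi)}$ with $\frac\pi8\le\phi\le\frac{3\pi}8$. Their sum is $2e^{i\psi}\cos\phi$, and $0.76\le2\cos\phi\le1.85$. So $w+w'-\tau=2e^{i\psi'}\cos\phi'$, where $0<\phi'<\frac\pi2$, $\cos\phi'\le0.95$, and
\[
|\psi'-\psi|\le\arcsin\frac{|\tau|}{0.76}\le1.35|\tau|.
\]
Between $\phi$ and $\phi'$ the sine exceeds $0.31$, and $|2\cos\phi'-2\cos\phi|\le|\tau|$. Hence $|\phi'-\phi|\le|\tau|/0.62\le1.65|\tau|$. The rotated vectors $e^{i(\psi'\pm\phi')}$ have the required properties.
\end{proof}

Let $n=2^s$ with $s\ge6$, and take the signs of Proposition~\ref{prop:signs}. The bound $4\sqrt n\,\rho^{n/2}$ decreases for $n\ge64$, so $\sigma\le32\rho^{32}<0.13$. Extend the signs to all integer indices by $\varepsilon_{j+n}=-\varepsilon_j$. Since $\varepsilon_j\zeta^j$ has period $n$, shifting the sign sequence does not change $\sigma$. We may thus assume that $\varepsilon_{-1}\ne\varepsilon_0$.

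Put $d_j=(\varepsilon_{j-1}-\varepsilon_j)/2\in\{-1,0,1\}$, so that $d_0\ne0$. Whenever $v_n=-v_0$, summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{j=0}^{n-1}\varepsilon_j(v_{j+1}-v_j)=2\sum_{j=0}^{n-1}d_jv_j.
\end{equation}
Let $\tau=\sum_{j=0}^{n-1}d_j\zeta^j$. Taking $v_j=\zeta^j$ in~\eqref{eq:parts}, we find
\[
|\tau|=\sigma\sin\frac{\pi}{2n}\le\frac{\pi\sigma}{2n}<\frac1{20}.
\]

There is an index $q$ with $n/4\le q\le3n/4$ and $d_q\ne0$. Otherwise, $\varepsilon_j$ would be constant for $n/4\le j<3n/4$. The positive numbers $\cos\frac{j\pi}{n}-\cos\frac{(j+1)\pi}{n}$ add up to $\sqrt2$ over this range, and to $2-\sqrt2$ over the other indices $0\le j<n$. The real part of~\eqref{eq:parts} would then give $2|\tau|\ge2\sqrt2-2$, which is false.

Apply Lemma~\ref{lem:two} to $w=d_0$, $w'=d_q\zeta^q$, and $\tau$. Let $\beta_1\le\beta_2$ be the numbers $|\beta|$ and $|\beta'|$ in increasing order. Then
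\begin{equation}\label{eq:beta}
\beta_2\le\frac{3\pi\sigma}{2n}\le\min\left\{\frac{6\pi\rho^{n/2}}{\sqrt n},\frac{\pi}{5n}\right\}.
\end{equation}
Set
\[
\theta_0=\beta,\qquad\theta_q=\frac{q\pi}{n}+\beta',\qquad\theta_n=\pi+\beta,
\]
and $\theta_j=j\pi/n$ for the other indices. By~\eqref{eq:beta}, these angles are increasing. By the choice of $\beta$ and $\beta'$, the points $v_j=e^{i\theta_j}$ satisfy $\sum_{j=0}^{n-1}d_jv_j=0$. So~\eqref{eq:parts} vanishes, and Lemma~\ref{lem:code} yields a convex small $n$-gon $\geo{S}_n$.

The four angles $\alpha_{n-1},\alpha_0,\alpha_{q-1},\alpha_q$ are $\frac\pi n\pm\beta$ and $\frac\pi n\pm\beta'$, and all other $\alpha_j$ equal $\frac\pi n$. This gives the stated formulas for $L(\geo{S}_n)$ and $W(\geo{S}_n)$. Finally, by~\eqref{eq:beta},
\[
\begin{aligned}
\ub{L}_n-L(\geo{S}_n)&=4\sin\frac{\pi}{2n}\left(2-\cos\frac{\beta_1}{2}-\cos\frac{\beta_2}{2}\right)\le\frac{\pi\beta_2^2}{2n}\le\frac{18\pi^3}{n^2}\,\rho^n,\\
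\ub{W}_n-W(\geo{S}_n)&\le\frac{\beta_2}{2}\left(\frac{\pi}{2n}+\frac{\beta_2}{2}\right)\le\frac{3\pi\beta_2}{10n}\le\frac{2\pi^2}{n^{3/2}}\,\rho^{n/2}.
\end{aligned}
\]
Theorem~\ref{thm:main} is proved.\qed

\medskip
Table~\ref{table:gaps} compares the perimeter bound with the leading term for $\geo{B}_n$ and with the order of magnitude in~\cite{xue}, whose implied constant is omitted. The gain is for large $n$. For $n\le128$, the polygons computed in~\cite{mulansky} have much smaller perimeter gaps than Theorem~\ref{thm:main} guarantees.

\begin{table}[ht]
\centering
\caption{Decimal logarithms of estimates for the perimeter gap, rounded to integers}
\label{table:gaps}
\begin{tabular}{@{}rrrr@{}}
\toprule
$n=2^s$ & $\pi^7/(32n^6)$ \cite{bingane1} & $\pi^{2s}/n^{s+5}$ \cite{xue} & $18\pi^3\rho^n/n^2$\\
\midrule
256 & $-12$ & $-23$ & $-21$\\
512 & $-14$ & $-29$ & $-41$\\
1024 & $-16$ & $-35$ & $-80$\\
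2048 & $-18$ & $-42$ & $-157$\\
\bottomrule
\end{tabular}
\end{table}

The base $3\rho$ in Proposition~\ref{prop:lattice} cannot be lowered. Indeed, the body $\{x\in[-\frac32,\frac32]^n:\sum_j|x_j|\le n/2\}$ is invariant under the map $\gamma$ used for Proposition~\ref{prop:signs}, and it has no interior point in $(\frac12+\Z)^n$. By Cram\'er's large deviation theorem, its volume is $(3\rho)^{n+o(n)}$. A better rate in Theorem~\ref{thm:main} would thus require more information on $K$ than its volume, its symmetry, and the cube that contains it.

\section{Tight bounds on the maximal width of unit-perimeter polygons}\label{sec:unit}
Audet, Hansen, and Messine~\cite{audet2009} showed that a convex $n$-gon of perimeter one has width at most $\ub{w}_n:=\frac1{2n}\cot\frac{\pi}{2n}=\ub{W}_n/\ub{L}_n$. For $n=2^s$, a rescaled copy of $\geo{B}_n$ is within $O(1/n^4)$ of this bound~\cite{bingane1}. Let $\hat{\geo{S}}_n$ be the copy of $\geo{S}_n$ with perimeter one. Its width is $W(\geo{S}_n)/L(\geo{S}_n)\ge W(\geo{S}_n)/\ub{L}_n$. Since $\ub{L}_n\ge3$, Theorem~\ref{thm:main} gives, for $n=2^s$ with $s\ge6$,
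\[
\ub{w}_n-W(\hat{\geo{S}}_n)\le\frac{\ub{W}_n-W(\geo{S}_n)}{\ub{L}_n}\le\frac{2\pi^2}{3n^{3/2}}\,\rho^{n/2}.
\]

\section{Tight bounds for equilateral small polygons}\label{sec:equi}
When all sides are required to have the same length, the constructions of Mossinghoff~\cite{mossinghoff2008} and of Bingane and Audet~\cite{ba1,ba2} for $n=2^s$ have gaps $O(1/n^4)$. The signs of Proposition~\ref{prop:signs} give exponential bounds here too.

\begin{theorem}\label{thm:equi}
Let $n=2^s$ with $s\ge7$. There exists a convex equilateral small $n$-gon $\geo{H}_n$ such that
\[
\ub{L}_n-L(\geo{H}_n)\le\frac{12\pi^2}{\sqrt n}\,\rho^{n/2},\qquad
\ub{W}_n-W(\geo{H}_n)\le\frac{24\pi}{\sqrt n}\,\rho^{n/2}.
\]
\end{theorem}
\begin{proof}
Take the signs of Proposition~\ref{prop:signs}. For $n\ge128$, we have $n\sigma\le4n^{3/2}\rho^{n/2}<0.1$. The vectors $g_j=(\zeta-1)\varepsilon_j\zeta^j$ all have length $2\sin\frac{\pi}{2n}\le\frac\pi n$. By Lemma~\ref{lem:code}, the expression~\eqref{eq:breadth} for these vectors lies in $[\ub{W}_n,1]$ for every $\nu$.

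Apply Lemma~\ref{lem:two} to the perpendicular vectors $\varepsilon_0$ and $\varepsilon_{n/2}\zeta^{n/2}$, with $\tau=\sum_j\varepsilon_j\zeta^j$. It shows that $g_0$ and $g_{n/2}$ can be rotated through angles of at most $3\sigma<0.3/n$ so that the $n$ vectors have sum zero. They remain pairwise nonparallel, and so form a convex equilateral $n$-gon of perimeter $\ub{L}_n$. The two rotations change~\eqref{eq:breadth} by at most
\[
\kappa:=\frac{3\pi\sigma}{n}\le\frac{12\pi}{\sqrt n}\,\rho^{n/2}.
\]
This polygon therefore has diameter at most $1+\kappa$ and width at least $\ub{W}_n-\kappa$. Its copy $\geo{H}_n$ of diameter one satisfies
\[
L(\geo{H}_n)\ge\frac{\ub{L}_n}{1+\kappa}\ge\ub{L}_n-\pi\kappa,\qquad
W(\geo{H}_n)\ge\frac{\ub{W}_n-\kappa}{1+\kappa}\ge\ub{W}_n-2\kappa.\qedhere
\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For $n=2^s$, we have shown that $\ub{L}_n-L_n^*=O(\rho^n/n^2)$ and $\ub{W}_n-W_n^*=O(\rho^{n/2}/n^{3/2})$, where $\rho=0.8414\ldots$. Exponential bounds also hold for the unit-perimeter and equilateral problems.

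The proof establishes the existence of the signs but gives no efficient way to find them, and we do not claim that $\rho$ is the best base. If the $2^n$ signed sums behaved like random points in the plane, the smallest would have modulus about $2^{-n/2}$, and the two gaps would be about $2^{-n}$ and $2^{-n/2}$, up to powers of $n$. This heuristic suggests that an exponent linear in $n$ is the true order. We leave a matching lower bound on the gaps as an open problem.

\begin{thebibliography}{99}
\small
\bibitem{reinhardt} K. Reinhardt, ``Extremale Polygone gegebenen Durchmessers,'' {\em Jahresber. Deutsch. Math.-Verein.}, vol.~31, pp.~251--270, 1922.
\bibitem{datta} B. Datta, ``A discrete isoperimetric problem,'' {\em Geom. Dedicata}, vol.~64, pp.~55--68, 1997.
\bibitem{bezdek} A. Bezdek and F. Fodor, ``On convex polygons of maximal width,'' {\em Arch. Math.}, vol.~74, pp.~75--80, 2000.
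\bibitem{bingane1} C. Bingane, ``Tight bounds on the maximal perimeter and the maximal width of convex small polygons,'' arXiv:2010.02490, 2020.
\bibitem{bingane2} C. Bingane, ``Maximal perimeter and maximal width of a convex small polygon,'' arXiv:2106.11831v1, 2021.
\bibitem{xue} F. Xue, Y. Lian, J. Wang, and Y. Zhang, ``A note on the maximal perimeter and maximal width of a convex small polygon,'' arXiv:2108.13284, 2021.
\bibitem{mulansky} B. Mulansky and A. Potschka, ``A zonogon approach for computing small polygons of maximum perimeter,'' arXiv:2404.01841, 2024.
\bibitem{tamvakis} N. K. Tamvakis, ``On the perimeter and the area of the convex polygon of a given diameter,'' {\em Bull. Greek Math. Soc.}, vol.~28, pp.~115--132, 1987.
\bibitem{audet2007} C. Audet, P. Hansen, and F. Messine, ``The small octagon with longest perimeter,'' {\em J. Combin. Theory Ser. A}, vol.~114, pp.~135--150, 2007.
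\bibitem{guo} J. Guo and Y. Luo, ``Reinhardt's maximum-perimeter polygon problem for $n=16$, $32$, and $64$,'' arXiv:2608.08001, 2026.
\bibitem{audet2013} C. Audet, P. Hansen, F. Messine, and J. Ninin, ``The small octagons of maximal width,'' {\em Discrete Comput. Geom.}, vol.~49, pp.~589--600, 2013.
\bibitem{mossinghoff2006} M. J. Mossinghoff, ``Isodiametric problems for polygons,'' {\em Discrete Comput. Geom.}, vol.~36, pp.~363--379, 2006.
\bibitem{kannan} R. Kannan and L. Lov\'asz, ``Covering minima and lattice-point-free convex bodies,'' {\em Ann. of Math.}, vol.~128, pp.~577--602, 1988.
\bibitem{regev} O. Regev and N. Stephens-Davidowitz, ``A reverse Minkowski theorem,'' {\em Ann. of Math.}, vol.~199, pp.~1--49, 2024.
\bibitem{reis} V. Reis and T. Rothvoss, ``The subspace flatness conjecture and faster integer programming,'' in {\em Proc. FOCS}, 2023.
\bibitem{flatness} ``The flatness and subspace flatness conjectures,'' arXiv:2612.28987, 2026.
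\bibitem{fujita} K. Fujita and Y. Odaka, ``On the K-stability of Fano varieties and anticanonical divisors,'' {\em Tohoku Math. J.}, vol.~70, pp.~511--521, 2018.
\bibitem{zhuang} Z. Zhuang, ``Optimal destabilizing centers and equivariant K-stability,'' {\em Invent. Math.}, vol.~226, pp.~195--223, 2021.
\bibitem{demailly} J.-P. Demailly, {\em Analytic Methods in Algebraic Geometry}. International Press, 2012.
\bibitem{kawamata} Y. Kawamata, ``On Fujita's freeness conjecture for 3-folds and 4-folds,'' {\em Math. Ann.}, vol.~308, pp.~491--505, 1997.
\bibitem{berman} R. J. Berman and B. Berndtsson, ``The volume of K\"ahler--Einstein Fano varieties and convex bodies,'' arXiv:1204.1308, 2012.
\bibitem{ambro} F. Ambro and A. Ito, ``Successive minima of line bundles,'' arXiv:1901.09341, 2019.
\bibitem{blasiak} J. Blasiak, T. Church, H. Cohn, J. A. Grochow, E. Naslund, W. F. Sawin, and C. Umans, ``On cap sets and the group-theoretic approach to matrix multiplication,'' {\em Discrete Anal.}, paper no.~3, 2017.
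\bibitem{dk} J.-P. Demailly and J. Koll\'ar, ``Semi-continuity of complex singularity exponents and K\"ahler--Einstein metrics on Fano orbifolds,'' {\em Ann. Sci. \'Ecole Norm. Sup.}, vol.~34, pp.~525--556, 2001.
\bibitem{abban} H. Abban and Z. Zhuang, ``K-stability of Fano varieties via admissible flags,'' {\em Forum Math. Pi}, vol.~10, e15, 2022.
\bibitem{audet2009} C. Audet, P. Hansen, and F. Messine, ``Isoperimetric polygons of maximum width,'' {\em Discrete Comput. Geom.}, vol.~41, pp.~45--60, 2009.
\bibitem{mossinghoff2008} M. J. Mossinghoff, ``An isodiametric problem for equilateral polygons,'' {\em Contemp. Math.}, vol.~457, pp.~237--252, 2008.
\bibitem{ba1} C. Bingane and C. Audet, ``Tight bounds on the maximal perimeter of convex equilateral small polygons,'' arXiv:2105.10618, 2021.
\bibitem{ba2} C. Bingane and C. Audet, ``The equilateral small octagon of maximal width,'' arXiv:2110.00036, 2021.
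\end{thebibliography}
\end{document}
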